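# On noise-free privacy preserving data release of linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear perturbations are attractive for private data release in control systems because they vanish at equilibrium. However, their usual guarantee says only that the private data are not uniquely determined. In this paper, we show that they can provide quantitative privacy at the accuracy of the Gaussian mechanism. For every linear network with sensitivity $\Delta$ and every horizon, we construct a public, deterministic and causal linear release with distortion at most $\Delta\sqrt{1+t^{-2}}$. Under this release, a change of any one data entry is offset exactly by a change of the other entries that is at most $t$ times as large. The constant is optimal, even among noncausal releases. A second construction protects the entire trajectory of each agent against a requester who knows the data of all but a fraction $\beta$ of the agents. Its distortion is $O(\Delta/(t\beta^{3/2}))$, and this order is optimal. The guarantees imply Rényi divergence bounds and an averaged form of $t$-closeness for smooth priors, including skewed ones.

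## 1 Introduction

The operator of a building or a power grid needs a running record of its outputs. The same record carries information about the people inside. The party who uses the data is also the party from whom they must be protected, so encryption does not resolve the conflict. The outputs have to be altered, and the alteration has to be made in real time.

Differential privacy (Dwork & Roth 2014) does so with random noise. It has been developed for filtering (Le Ny & Pappas 2014) and for continual counting (Henzinger et al. 2023). Noiseless privacy relies instead on the adversary's uncertainty about the other participants (Duan 2009; Bhaskar et al. 2011; Bassily et al. 2013). Grining & Klonowski (2017) allow dependent and partly compromised records in a sum. These works identify queries and distributions for which exact answers are safe. The exact outputs of a general dynamic network are not safe, since they may determine the inputs.

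In the control community, privacy without noise is usually identified with unobservability (Wang et al. 2020; Li et al. 2026). Lu & Zhu (2019) perturb a network by linear functions of its own states and inputs, so that every target entry ranges over an unbounded set given the outputs. They argue that such perturbations are preferable to persistent noise, and support this by a simulation. They also observe that their notion does not account for prior distributions, and leave a guarantee in the style of $t$-closeness (Li et al. 2007) as an open problem. This raises a basic question. *If a quantitative guarantee is required, can linear perturbations still compete with noise?*

*Contributions.* We answer this question affirmatively, using linear perturbations that have memory and vary in time. We study two levels of protection.

(1) Every entry of the initial state and of the input sequence is protected. We determine the worst-case optimal distortion exactly, and find that real-time operation does not increase it (Theorems 4.1 and 4.2).

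(2) The whole trajectory of every agent is protected, even if most other agents disclose their data to the requester. For agents of equal dimensions, we determine the worst-case optimal distortion up to an absolute constant (Theorems 5.1 and 5.2).

The bounds depend on the network only through its sensitivity. They contain no factor depending on the horizon or on the numbers of agents, states and outputs. Consequently, every unbiased differentially private mechanism has a noise-free linear counterpart with comparable error covariance (Corollary 6.1). To our knowledge, no such result was known for general linear dynamics. The closest approximation problem is the causal low-rank factorization of Aspeel et al. (2024). Low rank limits how many linear combinations are disclosed, but it does not protect any given entry or agent.

**Notations and notions.** $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. $M_I$ is the submatrix of $M$ formed by the columns in $I$, and $M^\dagger$ is the pseudo inverse. The standard basis vectors are $e_j$, and $\mathrm e$ is Euler's number. We write $M\preceq M'$ if $M'-M$ is positive semidefinite. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\log\int (dP)^\alpha(dP')^{1-\alpha}$. The Kullback–Leibler divergence is $D_1$, and $D_1\le D_\alpha$.

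## 2 Problem Statement

This section describes the network, the requester and the guarantee that we seek.

### 2.1 Network model

The agents $V=\{1,\dots,N\}$ jointly evolve as
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Gx(k)+Hu(k),\qquad 0\le k\le\kappa .$$
The private data are $\xi(0)=(x(0),u(0))$ and $\xi(k)=u(k)$ for $k\geq1$. Each entry belongs to one agent. Public entries are deleted from $\xi$, and their contribution to $y$ is released unchanged. Stacking over time gives $y=T\xi$.

Let $Q_k$ be the orthogonal projection onto the entries of $\xi$ up to time $k$. If the rows of a matrix $M$ are labeled by times, let $M(k)$ consist of the rows of time $k$, and $M^{[k]}$ of the rows up to time $k$. We call $M$ *causal* if $M^{[k]}=M^{[k]}Q_k$ for all $k$. Our constructions use only the causality of $T$. The infinite horizon is treated in the appendix.

An agent, or a set of agents, used as a subscript stands for all the entries that it owns. The entry-level and agent-level *sensitivities* are
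$$\Delta_e=\max_j\|Te_j\|,\qquad \Delta_a=\max_{i\in V}\|T_i\| .$$

### 2.2 Adversary model

A trusted aggregator releases $\hat y=\hat T\xi$, where $\hat T$ is causal. The requester knows $T$ and $\hat T$, observes all of $\hat y$ exactly, and has unlimited computing power. There is no secret key and no random noise. The requester may have a prior distribution for $\xi$. In the agent-level problem, it also knows all the data of some agents, and the designer does not know which.

### 2.3 Privacy notion

For disjoint sets of entries $I$ and $J$, define the *masking ratio*
$$\tau(I,J)=\min\{\|W\|:\hat T_I=\hat T_JW\},$$
with $\min\emptyset=\infty$. A change $d$ of $\xi_I$ has the same effect on the entire release as the change $Wd$ of $\xi_J$. Write $\tau_j$ for the ratio in which $I=\{j\}$ and $J$ consists of all the other entries.

**Definition 2.1.** A release is *entry-level $t$-private* if $\tau_j\le t$ for every entry $j$. It is *agent-level $(t,\beta)$-private* if $\tau(i,J)\le t$ for every $i\in V$ and every $J\subseteq V\setminus\{i\}$ with $|J|\ge\beta N$.

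We next compare this definition with two existing notions.

• *Why not infinite diameter?* When all entries are targets, Definition 2.1 of Lu & Zhu (2019) asks that $\ker\hat T$ contain a vector with no zero entry. This is equivalent to $\tau_j<\infty$ for all $j$. The system $x(k+1)=u(k)$, $y(k)=u(k)-x(k)/2$ has this property. Nevertheless, a requester who knows that $|x(0)|\le1$ recovers $u(k)$ with error at most $2^{-k-1}$. Thus the size of the ratio matters.

• *How is it related to $t$-closeness?* Call a density $\exp(-\varphi)$ *$L$-smooth* if $\varphi$ is finite and $\varphi(v)-L\|v\|^2/2$ is concave. For example, any distribution convolved with $\mathcal N(0,L^{-1}\mathrm{Id})$ is $L$-smooth. It may be skewed or multimodal, and its coordinates may be dependent. The following lemma gives the divergence bound used in concentrated differential privacy (Bun & Steinke 2016). It also gives $t$-closeness in the averaged form of Rebollo-Monedero et al. (2010).

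**Lemma 2.1.** *Let $\tau=\tau(I,J)$. Condition on the requester's side information, which includes all entries outside $I\cup J$. Suppose that $\xi_J$ is then independent of $\xi_I$ and has an $L$-smooth density. Let $P_b$ be the law of $\hat y$ given $\xi_I=b$.*

*(i) For all $\alpha\ge1$ and $b\neq b'$, we have $D_\alpha(P_b\|P_{b'})\le\alpha L\tau^2\|b-b'\|^2/2$.*

*(ii) The expected Kullback–Leibler divergence of the posterior of $\xi_I$ from its prior is at most $L\tau^2\operatorname{Tr}\operatorname{Cov}(\xi_I)$.*

*(iii) If $\xi_J\sim\mathcal N(0,L^{-1}\mathrm{Id})$, then $\sup_{\|b-b'\|=1}D_1(P_b\|P_{b'})=L\tau^2/2$.*

**Proof:** For (i) and (ii), assume $\tau<\infty$ and let $W$ attain it. Up to a known constant, $\hat y=\hat T_J(\xi_J+Wb)$. Put $w=W(b-b')$. For $\alpha>1$, the data processing inequality gives
$$\exp\big((\alpha-1)D_\alpha(P_b\|P_{b'})\big)\le\int\exp\big(-\alpha\varphi(v)+(\alpha-1)\varphi(v+w)\big)\,dv .$$
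Since $v=\frac{\alpha-1}{\alpha}(v+w)+\frac1\alpha(v-(\alpha-1)w)$, smoothness yields
$$\alpha\varphi(v)\ge(\alpha-1)\varphi(v+w)+\varphi(v-(\alpha-1)w)-\tfrac L2\alpha(\alpha-1)\|w\|^2 .$$
Hence the integral is at most $\exp(L\alpha(\alpha-1)\|w\|^2/2)$. This proves (i), with $\alpha=1$ obtained as a limit.

The quantity in (ii) is the mutual information $\mathbb E_bD_1(P_b\|\mathbb E_{b'}P_{b'})$, where $b$ and $b'$ are independent copies of $\xi_I$. By convexity it is at most $\mathbb E D_1(P_b\|P_{b'})$. Now apply (i) and $\mathbb E\|b-b'\|^2=2\operatorname{Tr}\operatorname{Cov}(\xi_I)$.

In (iii), the divergence is $\frac L2\|\hat T_J^\dagger\hat T_I(b-b')\|^2$ if $\hat T_I(b-b')$ lies in the range of $\hat T_J$, and is infinite otherwise. When $\tau$ is finite, it equals $\|\hat T_J^\dagger\hat T_I\|$. ∎

*Advantages.* Definition 2.1 does not mention a prior, so one design serves all priors and all scales of the data. By (iii), a small masking ratio is also necessary for the guarantee in (i).

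*Limitation.* Like other noiseless notions, this one is weaker than differential privacy, because it relies on the requester's uncertainty about $\xi_J$. Lemma 2.1 does not cover purely discrete data, or dependence between $\xi_I$ and $\xi_J$.

## 3 Causal output perturbations

In this section, we formulate the design problems and reduce them to the choice of a subspace.

### 3.1 Optimization formulation

Let $E=T-\hat T$. The *distortion* $\|E\|$ is the $\ell_2$ gain from the data to the error $y-\hat y$. Only the output is perturbed, so the stability and controllability of the plant are unaffected. We study two problems.

Problem $\mathbb P_e$: minimize $\|E\|$ over the causal releases that are entry-level $t$-private.

Problem $\mathbb P_a$: minimize $\|E\|$ over the causal releases that are agent-level $(t,\beta)$-private.

**Remark 3.1.** The natural benchmark is distortion $\Delta/t$. Indeed, take $L=1$. The Gaussian mechanism attains the bound of Lemma 2.1(i) with $\tau=t$ by adding white noise of variance $\Delta^2/t^2$. For white data of unit variance, the error of a linear release has covariance $EE^\top\preceq\|E\|^2\,\mathrm{Id}$.

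### 3.2 Reduction to a hidden subspace

Without causality, one could discard the small singular values of $T$. This fails in real time. The matrix $\begin{bmatrix}2&0\\K&2\end{bmatrix}$ has a singular value at most $4/K$, yet every lower triangular matrix within distance $1$ of it is invertible.

The following lemma identifies subspaces that can be hidden causally. It is a known interpolation principle (Katsoulis et al. 1993; Poolla et al. 1994), and we include a proof.

**Lemma 3.1.** *Let $\mathcal K$ be a subspace such that*
$$\|T^{[k]}\xi\|\le\gamma\|Q_k\xi\|\qquad\text{for all }\xi\in\mathcal K\text{ and all }k.\tag{1}$$
*Then there is a causal $\hat T$ that vanishes on $\mathcal K$ and satisfies $\|T-\hat T\|\le\gamma$.*

**Proof:** We build $E$ one block row at a time, starting from the empty matrix. Suppose that $E^{[k-1]}$ is causal, has norm at most $\gamma$, and agrees with $T^{[k-1]}$ on $\mathcal K$. Then
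$$F=\big(\gamma^2Q_k-(E^{[k-1]})^\top E^{[k-1]}\big)^{1/2}$$
is well defined, and $F=FQ_k$. By (1), $\|T(k)\xi\|\le\|F\xi\|$ on $\mathcal K$. Hence $F\xi\mapsto T(k)\xi$ is a well-defined contraction on $F\mathcal K$. Extend it by zero on $(F\mathcal K)^\perp$ to a contraction $\Gamma$, and set $E(k)=\Gamma F$. Then $E^{[k]}$ has the same three properties. Finally, take $\hat T=T-E$. ∎

## 4 Problem $\mathbb P_e$

In this section, we first construct a feasible release and then show that its guarantee cannot be improved.

### 4.1 Feasible solution

The aggregator maintains a subspace of withheld data. At each time it adds the new entries, and it gives up the directions whose effect on the output over the whole horizon exceeds a threshold. Let $\mathcal X_k$ be the coordinate subspace of the entries of time $k$.

> **Algorithm 1** (entry-level release with threshold $\gamma$)
>
> Set $\mathcal W_{-1}=\{0\}$. For $k=0,\dots,\kappa$:
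>
> 1. Set $\mathcal H_k=\mathcal W_{k-1}\oplus\mathcal X_k$.
> 2. Diagonalize the quadratic form $\|T\xi\|^2$ in an orthonormal basis of $\mathcal H_k$.
> 3. Let $\mathcal S_k$ be spanned by the basis vectors with eigenvalue greater than $\gamma^2$, and $\mathcal W_k$ by the others.
>
> Return the matrix $\hat T$ of Lemma 3.1 for $\mathcal K=\mathcal W_\kappa$.

**Theorem 4.1.** *For every causal $T$ and every $\gamma>0$, Algorithm 1 returns a causal $\hat T$ with $\|T-\hat T\|\le\gamma$ and*
$$\tau_j^2\le\frac{\|Te_j\|^2}{\gamma^2-\|Te_j\|^2}\qquad\text{whenever }\|Te_j\|<\gamma .$$
*In particular, the optimal value of $\mathbb P_e$ is at most $\Delta_e\sqrt{1+t^{-2}}$.*

**Proof:** By induction, the range of $Q_k$ is the orthogonal sum $\mathcal S_0\oplus\dots\oplus\mathcal S_k\oplus\mathcal W_k$. If $\xi\in\mathcal K$, then $Q_k\xi$ is orthogonal to $\mathcal S_0,\dots,\mathcal S_k$, so it lies in $\mathcal W_k$. Therefore
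$$\|T^{[k]}\xi\|=\|T^{[k]}Q_k\xi\|\le\|TQ_k\xi\|\le\gamma\|Q_k\xi\|,$$
and Lemma 3.1 applies.

Let $P$ be the orthogonal projection onto $\mathcal K^\perp=\bigoplus_k\mathcal S_k$. The example in Section 3.2 shows that $\gamma\|P\xi\|\le\|T\xi\|$ need not hold for all $\xi$. We show that it does hold on each $\mathcal H_k$.

**Claim I:** $\gamma\|P\xi\|\le\|T\xi\|$ for all $k$ and all $\xi\in\mathcal H_k$.

**Proof of Claim I:** We use backward induction on $k$. Write $\xi=s+w$ with $s\in\mathcal S_k$ and $w\in\mathcal W_k$. We have $Ps=s$ and $s^\top Pw=s^\top w=0$. Step 2 gives $(Ts)^\top Tw=0$. Thus
$$\|P\xi\|^2=\|s\|^2+\|Pw\|^2,\qquad\|T\xi\|^2=\|Ts\|^2+\|Tw\|^2 .$$
Step 3 gives $\gamma\|s\|\le\|Ts\|$. If $k=\kappa$, then $Pw=0$. Otherwise $w\in\mathcal H_{k+1}$, and $\gamma\|Pw\|\le\|Tw\|$ by induction. This proves the claim.

Every $e_j$ lies in some $\mathcal H_k$. Hence $h=\|Pe_j\|^2\le\|Te_j\|^2/\gamma^2$. If $h<1$, the vector $v=(e_j-Pe_j)/(1-h)$ satisfies $\hat Tv=0$, $v_j=1$ and $\|v\|^2=1/(1-h)$. It follows that $\tau_j^2\le\|v\|^2-1=h/(1-h)$, which is the stated bound. For the last assertion, take $\gamma=\Delta_e\sqrt{1+t^{-2}}$; the case $\Delta_e=0$ is trivial. ∎

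### 4.2 Optimality

**Theorem 4.2.** *Let $t>0$ and $0<c<\sqrt{1+t^{-2}}$. There is a network such that, for every horizon, each entry-level $t$-private linear release has distortion greater than $c\Delta_e$. This includes noncausal releases.*

**Proof:** Choose integers $r<N$ with $t^2/(1+t^2)<r/N<c^{-2}$. Let $H\in\mathbb R^{r\times N}$ have orthonormal rows and columns of equal norm. Such a matrix exists by the Schur–Horn theorem. Take $y(k)=Hu(k)$ with a public initial state. Then $\Delta_e=\sqrt{r/N}$, so $c\Delta_e<1$.

If $\|T-\hat T\|<1$, then $\hat T$ has full row rank. The projection $P$ onto its row space therefore has a diagonal entry $h=P_{jj}\ge r/N$. Any $v\in\ker\hat T$ with $v_j=1$ satisfies
$$1=v^\top(e_j-Pe_j)\le\|v\|\sqrt{1-h}.$$
Hence $\tau_j^2\ge h/(1-h)>t^2$. ∎

## 5 Problem $\mathbb P_a$

Claim I does not control changes that are spread over time. Moreover, Algorithm 1 may mask an entry by data that the requester already knows. In this section, we overcome both difficulties by a different construction. We compress the outputs into few messages, and add to each message a linear mixture of the data of all the agents.

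**Assumption 5.1.** At each time, all the agents own the same number of entries of $\xi$.

**Theorem 5.1.** *Suppose that Assumption 5.1 holds. For every $\gamma>0$, there is a causal $\hat T$ with $\|T-\hat T\|\le\gamma$ such that*
$$\tau(i,J)\le\frac{450\,\Delta_a}{\gamma}\Big(\frac N{|J|}\Big)^{3/2}\tag{2}$$
*for all $i\in V$ and all nonempty $J\subseteq V\setminus\{i\}$ for which the right-hand side is at most $1$. In particular, for $t\le1$, the optimal value of $\mathbb P_a$ is at most $450\,\Delta_a/(t\beta^{3/2})$.*

Thus a single release serves all these coalitions at once. The proof occupies Sections 5.1–5.3.

### 5.1 Compression into messages

We may assume that $T\ne0$, and scale so that $\Delta_a=1$. Put $a=\gamma/\sqrt5$. Call $J\subseteq V$ *admissible* if the right-hand side of (2) is at most $1$. If no set is admissible, take $\hat T=T$. If $N\le a^2$, then $\|T\|\le\sqrt N\le\gamma$, and we take $\hat T=0$. Hence we assume that $N>a^2$ and that an admissible set exists.

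For an admissible $J$, write $m=|J|$, $\beta=m/N$ and $s=\beta^{3/2}/25$. Then $a\beta^{3/2}\ge200$, so
$$as\ge8,\qquad a\ge200,\qquad m>\beta a^2\ge4\cdot10^4 .\tag{3}$$

By Assumption 5.1, each time can be divided into *rounds*, each containing one entry of every agent. Attach each output to the last round available at its time. Then $T$ is causal with respect to rounds, and any release that is causal with respect to rounds is causal with respect to time. In Sections 5.1–5.3, the index $k=1,2,\dots$ counts rounds.

The next lemma uses an eigenvalue thresholding rule from distributed matrix tracking (Ghashami et al. 2014).

**Lemma 5.1.** *There is a causal matrix $C$ such that, for all $k$, the matrix $C^{[k]}$ has at most $Nk/a^2$ rows and*
$$0\preceq(T^{[k]})^\top T^{[k]}-(C^{[k]})^\top C^{[k]}\preceq a^2Q_k .\tag{4}$$

**Proof:** Start with the residual $R=0$. In round $k$, add $T(k)^\top T(k)$ to $R$ and diagonalize the result. For each unit eigenvector $v$ with eigenvalue $\lambda>a^2$, append the row $\sqrt\lambda\,v^\top$ to $C$ and subtract $\lambda vv^\top$ from $R$. Since $R=Q_kRQ_k$ throughout round $k$, the matrix $C$ is causal and (4) holds.

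Each row of $C^{[k]}$ has squared norm greater than $a^2$. By (4), these squared norms sum to at most $\operatorname{Tr}\big((T^{[k]})^\top T^{[k]}\big)\le Nk$. ∎

By (4), $\|C_i\|\le1$ for every agent $i$. In particular, each column of $C$ has norm at most $1$.

For $\ell\ge0$, *epoch* $\ell$ consists of the rounds $2^\ell,\dots,2^{\ell+1}-1$. It contains $\nu_\ell=2^\ell N$ entries. We consider only the epochs that end within the horizon. A row of $C$ has *class* $\ell$ if its round $k$ satisfies $2^{\ell+1}-1\le k\le2^{\ell+2}-2$. Thus all the data of epoch $\ell$ are available when a row of class $\ell$ is issued. The number $r_\ell$ of rows of class $\ell$ satisfies
$$r_\ell\le4\nu_\ell/a^2 .\tag{5}$$

### 5.2 Data as a substitute for noise

The mixture that we add is a function of the same data as the messages, so the two might cancel. The following lemma is used to exclude this. It finds many directions, within the data of $J$, on which all past and future messages are small. The orthogonality between epochs keeps the bound independent of the horizon.

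**Lemma 5.2.** *Let $|J|=m\geq 1$. Put $d_0=m$ and $d_\ell=2^{\ell-1}m$ for $\ell\ge1$. There are matrices $X_\ell$ with $d_\ell$ columns, each column supported on the entries of $J$ in epoch $\ell$, such that $X=[X_0,X_1,\dots]$ satisfies*
$$\|X\|\le1,\qquad\|CX\|\le1,\qquad\det(X_\ell^\top X_\ell)\ge3^{-d_\ell}.$$

**Proof:** We proceed by induction on $\ell$. The vectors $v$ supported on the entries of $J$ in epoch $\ell$ form a space of dimension $2^\ell m$. Require $Cv$ to be orthogonal to the columns of $CX_0,\dots,CX_{\ell-1}$. This imposes $d_0+\dots+d_{\ell-1}=2^\ell m-d_\ell$ linear equations. Hence there is a matrix $U_\ell$ whose columns are $d_\ell$ orthonormal solutions. Set
$$\Gamma_\ell=(CU_\ell)^\top CU_\ell,\qquad X_\ell=U_\ell(\mathrm{Id}+\Gamma_\ell)^{-1/2}.$$
Then $X^\top X+(CX)^\top CX=\mathrm{Id}$, which gives both norm bounds.

The columns of $C$ have norm at most $1$, so $\operatorname{Tr}\Gamma_\ell\le2^\ell m\le2d_\ell$. The arithmetic–geometric mean inequality gives $\det(\mathrm{Id}+\Gamma_\ell)\le3^{d_\ell}$. ∎

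Fix one such matrix $X=X(J)$ for each admissible $J$. We next choose a single mixing matrix that acts well on all of them. The union bound over subsets follows the approach used for erasure-robust frames (Fickus & Mixon 2012).

**Lemma 5.3.** *There is a matrix $Z$ of the same size as $C$, whose rows of class $\ell$ are supported on epoch $\ell$, such that:*

*(i) $\|Z\|\le2$, and $\|Z_i\|\le6/a$ for every agent $i$;*

*(ii) $\|(ZX(J))^\top z\|\ge s\|z\|$ for every admissible $J$ and every vector $z$.*

**Proof:** The matrices $Z$, $Z_i$ and $ZX(J)$ are block diagonal with respect to $\ell$. It therefore suffices to construct one block $Y\in\mathbb R^{r\times\nu}$, where $r=r_\ell\ge1$ and $\nu=\nu_\ell$. We regard $X_\ell$ as a matrix with $\nu$ rows.

We use the following bound (Davidson & Szarek 2001, Theorem II.13). An $r\times n$ matrix of independent standard Gaussians has norm greater than $\sqrt r+\sqrt n+\theta$ with probability at most $\exp(-\theta^2/2)$.

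*Step 1.* Under a law $\mathbf P$, let the entries of $Y$ be independent $\mathcal N(0,1/\nu)$. The block $Y_i$ of agent $i$ has size $r\times2^\ell$. By (5) and $N>a^2$,
$$\sqrt r+2^{\ell/2}+3\le6\sqrt\nu/a .$$
Hence $\mathbf P(\|Y_i\|\le6/a)\ge1-\exp(-9/2)>1/1.02$.

Let $\mathbf Q$ be $\mathbf P$ conditioned on these $N$ events. The blocks $Y_i$ remain independent. Thus, for an event that depends on the blocks of only $m$ agents,
$$\mathbf Q(\text{event})\le1.02^{m}\,\mathbf P(\text{event}).\tag{6}$$
By (3) and (5), $\sqrt r\le0.01\sqrt\nu$. Consequently,
$$\mathbf Q(\|Y\|>2)\le1.02^N\exp(-0.49\nu)<1/4 .$$

*Step 2.* Fix an admissible $J$ and a unit vector $z\in\mathbb R^r$. Put $d=d_\ell$, so that $d\ge m$ and $\nu/d\le2/\beta$. Under $\mathbf P$, the vector $X_\ell^\top Y^\top z$ is Gaussian with covariance $X_\ell^\top X_\ell/\nu$. By Lemma 5.2, its density is at most $(3\nu/(2\pi))^{d/2}$. A ball of radius $2s$ in $\mathbb R^d$ has volume at most $(8\pi\mathrm e s^2/d)^{d/2}$. Therefore
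$$\mathbf P\big(\|X_\ell^\top Y^\top z\|\le2s\big)\le(24\,\mathrm e\,s^2/\beta)^{d/2}\le(0.33\beta)^d .\tag{7}$$
This event depends only on the blocks of the agents in $J$.

*Step 3.* The unit sphere of $\mathbb R^r$ has an $(s/2)$-net with at most $(1+4/s)^r\le\exp(4r/s)$ points. By (5) and (3),
$$r\le\frac{8d}{\beta a^2}\le\frac{ds^2}{8\beta},\qquad\text{so}\qquad\frac{4r}s\le\frac{ds}{2\beta}\le\frac d{50}.$$
There are at most $(\mathrm e/\beta)^m\le(\mathrm e/\beta)^d$ sets $J$ of size $m$. By (6), the $\mathbf Q$-probability that the event in (7) occurs for some such $J$ and some net point is at most
$$\big(1.02\cdot\mathrm e^{1/50}\cdot0.33\,\mathrm e\big)^d\le0.94^{d}\le0.94^{m}.$$
By (3), the sum of these bounds over all admissible sizes $m$ is less than $1/4$.

Hence some $Y$ satisfies (i) and avoids all these events. Let $z$ be any unit vector, and let $z'$ be a net point within $s/2$ of it. Then
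$$\|X_\ell^\top Y^\top z\|\ge\|X_\ell^\top Y^\top z'\|-2\|z-z'\|\ge s .\qquad∎$$

### 5.3 Overall approach

> **Algorithm 2** (agent-level release with threshold $\gamma$)
>
> 1. Normalize $T$ and handle the two trivial cases as in Section 5.1.
> 2. Compute $C$ by Lemma 5.1 and choose $Z$ by Lemma 5.3.
> 3. Return the matrix $\hat T$ of Lemma 3.1 for $\mathcal K=\ker S$, where $S=C+aZ$.

**Proof of Theorem 5.1:** The matrix $Z$ is causal by the definition of the classes. For $\xi\in\ker S$, we thus have $C^{[k]}\xi=-aZ^{[k]}Q_k\xi$. By (4) and Lemma 5.3(i),
$$\|T^{[k]}\xi\|^2\le a^2\|Q_k\xi\|^2+\|C^{[k]}\xi\|^2\le5a^2\|Q_k\xi\|^2=\gamma^2\|Q_k\xi\|^2 .$$
Lemma 3.1 gives a causal $\hat T$ with distortion at most $\gamma$. Since $\hat T$ vanishes on $\ker S$, we have $\hat T=DS$ for some matrix $D$. If $S$ has no rows, then $\hat T=0$ and we are done.

Let $J$ be admissible, let $i\notin J$, and let $X=X(J)$. Lemmas 5.2 and 5.3(ii), together with (3), give
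$$\|(SX)^\top z\|\ge(as-1)\|z\|\ge\tfrac78as\|z\|\qquad\text{for all }z .$$
Thus $SX$ has a right inverse $R$ with $\|R\|\le8/(7as)$. Moreover, $\|S_i\|\le\|C_i\|+a\|Z_i\|\le7$.

The columns of $XRS_i$ are supported on the entries of $J$. Let $W$ be its restriction to the corresponding rows. Then $S_JW=S_i$, and hence $\hat T_JW=\hat T_i$. Finally,
$$\|W\|\le\frac8{as}=\frac{200\sqrt5}{\gamma\beta^{3/2}}\le\frac{450}{\gamma\beta^{3/2}} .\qquad∎$$

**Remark 5.1.** The matrices $X(J)$ appear only in the analysis, so the design does not enumerate coalitions. Each block $Y_i$ can be drawn by rejection sampling. The matrix $Z$ is drawn once and may then be published.

### 5.4 Optimality

If each agent contributed a share of independent Gaussian noise, collusion would cost only a factor $\beta^{-1/2}$. The next theorem shows that the exponent $3/2$ is unavoidable for linear noise-free releases.

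**Theorem 5.2.** *Let $0<t\le1$ and $0<\beta\le1/2$. There is a network satisfying Assumption 5.1, with $\Delta_a=1$, for which the optimal value of $\mathbb P_a$ is at least $1/(30\,t\beta^{3/2})$ at every horizon.*

**Proof:** Put $\omega=1/(100t^2\beta^3)$. Let $N=\lfloor1/\beta\rfloor$ if $\omega<3/\beta$, and $N=\lfloor\omega\rfloor$ otherwise. In both cases, $N\ge2$ and $N\ge2\omega/9$.

Take $y(k)=Hu(k)$ with a public initial state, where column $j$ of $H$ is $(\cos(\pi j/N),\sin(\pi j/N))^\top$. Then $\Delta_a=1$, and both singular values of $H$ equal $\sqrt{N/2}\ge\sqrt\omega/3$.

Suppose that a feasible release has distortion less than $\sqrt{N/2}$. Its first diagonal block $\hat H$ then has rank two. Multiplying $\hat H$ on the left by an invertible matrix, we obtain columns $h_j\in\mathbb R^2$ with $\sum_jh_jh_j^\top=\mathrm{Id}$. Causality and privacy imply that
$$h_i=\sum_{j\in J}w_jh_j\ \text{ for some }\|w\|\le t,\qquad\text{whenever }i\notin J\text{ and }|J|\ge\beta N.\tag{8}$$

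In the first case, (8) applies to singletons $J$. This forces rank at most one, a contradiction.

In the second case, $N\ge6$ and $\beta N\ge5/2$. Hence $m=\lceil\beta N\rceil$ satisfies $m\le1.4\beta N$ and $m+1\le3N/4$. Since $\sum_j\|h_j\|^2=2$, at least $3N/4$ columns have $\|h_j\|^2\le8/N$. Order their directions cyclically modulo $\pi$, assigning any direction to a zero column. By averaging, some $m+1$ of them lie in an arc of length at most $4\pi m/(3N)$. Let $z$ be a unit vector orthogonal to the midpoint direction of this arc. For these $m+1$ columns,
$$|z^\top h_j|\le\sqrt{8/N}\cdot\frac{2\pi m}{3N}\le\frac{6m}{N^{3/2}} .$$
Since $\sum_j(z^\top h_j)^2=1$, some $i$ has $|z^\top h_i|\ge N^{-1/2}$. Let $J$ consist of $m$ of the $m+1$ columns, excluding $i$. By (8),
$$N^{-1/2}\le6t(m/N)^{3/2}<10\,t\beta^{3/2}=\omega^{-1/2}.$$
This contradicts $N\le\omega$. ∎

## 6 Comparison with differential privacy

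Good private filters use correlated noise, so white noise is not the only benchmark. The following corollary covers every unbiased mechanism, including nonlinear and noncausal ones.

**Corollary 6.1.** *Let $\mathcal M$ be a randomized mechanism with $\mathbb E\mathcal M(\xi)=T\xi$ for all $\xi$, and with $\operatorname{Cov}\mathcal M(0)\preceq\Sigma$ for a positive definite $\Sigma$. For $t>0$, consider the condition*
$$D_2(\mathcal M(d)\|\mathcal M(0))\le\log(1+t^2).\tag{9}$$

*(i) If (9) holds for every $d=e_j$, then there is a causal entry-level $t$-private release with $EE^\top\preceq(1+t^2)\Sigma$.*

*(ii) Suppose that Assumption 5.1 holds and $t\le1$. If (9) holds for every unit vector $d$ supported on one agent, then there is a causal agent-level $(t,\beta)$-private release with $EE^\top\preceq450^2\beta^{-3}\Sigma$.*

**Proof:** We use the Hammersley–Chapman–Robbins argument, which Nikolov & Tang (2024) apply to unbiased private mechanisms. Let $\Lambda$ be the likelihood ratio of $\mathcal M(d)$ to $\mathcal M(0)$, evaluated at $\mathcal M(0)$. By (9), its variance is at most $t^2$. Thus, for every $z$,
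$$z^\top Td=\mathbb E\big[(\Lambda-1)z^\top\mathcal M(0)\big]\le t\sqrt{z^\top\Sigma z}.$$
Write $\Sigma=RR^\top$ with $R$ lower triangular. Then $\|R^{-1}Td\|\le t$, so the causal matrix $R^{-1}T$ has sensitivity at most $t$. Apply Theorem 4.1 or 5.1 to it, and multiply the resulting release on the left by $R$. This preserves causality and all masking ratios, and gives the stated bounds on $EE^\top$. ∎

**Remark 6.1.** Suppose that $\mathcal M$ is $\varepsilon$-differentially private for changes of norm at most one. Then $\Lambda\in[\mathrm e^{-\varepsilon},\mathrm e^\varepsilon]$, so (9) holds with $t=2\sinh(\varepsilon/2)\approx\varepsilon$. For standard Gaussian data, part (i) therefore gives the bound $D_\alpha\le\alpha t^2/2$ for unit changes, at a cost of only $1+t^2$ in error covariance. For $L$-smooth data with covariance at most $\sigma^2\,\mathrm{Id}$, the divergence bound is multiplied by $L$ and the covariance bound by $\sigma^2$.

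## 7 Case study

We illustrate the results analytically on a thermal model of the kind used by Lu & Zhu (2019). The horizon is infinite and the initial temperatures are public.

### 7.1 System model

Let $x(k+1)=Ax(k)+(1-\lambda)u(k)$, where $x_i$ is the temperature of zone $i$ and $u_i$ is its private heat load. The matrix $A$ is nonnegative, and all its row and column sums equal $\lambda\in(0,1)$. The zones form $q$ floors of equal size. The requester asks for $y=Gx$, where the rows of $G$ are the indicators of the floors, normalized to unit length.

Then $\|T\|=1$ and $\|GA^ke_i\|\le\lambda^k\sqrt{q/N}$. Consequently,
$$\Delta_e\le\sqrt{\frac qN\cdot\frac{1-\lambda}{1+\lambda}},\qquad\Delta_a\le\sqrt{\frac qN}.$$

### 7.2 Results

**Problem $\mathbb P_e$.** Take $N=q=1$. Every nonzero causal time-invariant linear filter of a scalar input is injective. Hence the only private time-invariant release is zero, and its distortion is $1$. This applies in particular to constant-gain perturbations. For $\lambda=0.9999$ and $t=0.1$, Theorem 4.1 gives distortion below $0.072$. Thus time variation cannot be dropped from that theorem.

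**Problem $\mathbb P_a$.** Suppose that there are $q\ge2$ thermally isolated floors. The exact outputs reveal all of $u_i$ to a requester who knows the other loads on that floor. Theorem 5.1 protects every zone whenever at least $N/2$ other zones remain unknown, wherever they are located. The distortion is $O(t^{-1}\sqrt{q/N})$, and the same bound holds for every coupling matrix $A$ as above. The constant $450$ has not been optimized, so this second bound is informative only for very large networks.

## 8 Conclusions

This paper shows that causal linear perturbations can replace noise in the data release of linear dynamic networks, provided that the requester has smooth uncertainty about enough of the other data. The worst-case optimal distortion is exactly $\Delta_e\sqrt{1+t^{-2}}$ for single entries. It has order $\Delta_a/(t\beta^{3/2})$ for entire trajectories under collusion. We do not know whether the agent-level bound can be attained by time-invariant filters, or what the corresponding tradeoff is for purely discrete data.

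## 9 Appendix

We first pass to the infinite horizon and then give an implementation with finite memory.

*Infinite horizon.* Suppose that the relevant sensitivity is at most $\Delta$ for every horizon. Apply Theorem 4.1 or 5.1 for each $\kappa$, with the same $\gamma$. Pad the matrix $E$ and the masking matrices $W$ with zeros. These matrices have countably many entries in total, and each entry is bounded in $\kappa$. Along a diagonal subsequence, all the entries converge.

Causality and the norm bounds pass to the limit. So does each identity $\hat T_I=\hat T_JW$, because each row of $\hat T$ has a fixed finite support. Hence both theorems hold on the infinite horizon, and therefore for every finite prefix of one fixed release. If $\xi\in\ell_2$, then the perturbation $E\xi$ is in $\ell_2$ and tends to zero.

*Finite memory.* Suppose that $A$ is Schur stable. Divide time into windows of length $h$. Let $T^{(b)}$ map the data of window $b$ to the outputs of windows $b$ and $b+1$. Its sensitivity is at most $\Delta$. Apply the relevant theorem to each $T^{(b)}$ and add the resulting releases.

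The masking matrices combine block diagonally, so the privacy bounds are unchanged. The errors of the even windows have disjoint inputs and disjoint outputs, and so do those of the odd windows. The distortion is therefore at most
$$\sqrt2\,\gamma+\sum_{l\ge h}\big(\|GA^lB\|+\|GA^l\|\big),$$
where the sum bounds the discarded responses and tends to zero as $h\to\infty$. All windows after the first can use the same design. The release is then periodic and has memory at most $2h$.
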